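# Concave Minimization in Four Variables and the Weighted Chebyshev Plane Problem in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a concave function over a four-dimensional polytope given by $m$ inequalities in $\mathbb R^4$. The number of vertices, and even of local minimizers, can be of order $m^2$. For semialgebraic objective functions of bounded description size we show that a global minimizer can nevertheless be computed exactly with an expected number of $O(m^{2-\delta})$ arithmetic operations, where $\delta>0$ is a very small constant. This applies to the weighted Chebyshev plane problem and to the largest empty ball problem in $\mathbb R^3$. The method rests on a structure theorem: for an absolute $\gamma>0$, all but $O(m^{2-\gamma})$ two-dimensional faces of a simple 4-polytope with $m$ facets are quadrilaterals. We also deduce that any 4-polytope with $m$ facets has $O(m^{2-\gamma/5})$ degenerate vertices, which proves the polytope case of a conjecture of Erickson.

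**Mathematics Subject Classifications (2020).** 90C26, 52B05, 68U05, 41A50.

**Key words:** Global optimization, concave minimization, Chebyshev approximation, 4-polytopes.

## 1. Introduction

Let $h_1,\dots,h_m$ be affine functions on $\mathbb R^4$ such that $P=\{z\mid h_i(z)\ge0,\ i=1,\dots,m\}$ is bounded and has interior points. For a concave function $\varphi:\mathbb R^4\to\mathbb R$ we want to solve

$$\text{(CMP)}\qquad \min \varphi(z)\quad\text{subject to } z\in P .$$

Our motivating example comes from data fitting. Given non-coplanar points $y^j\in\mathbb R^3$ and weights $\omega_j>0$, the weighted Chebyshev plane problem is

$$\text{(WCHOP)}\qquad \min_{w\ne0,\ \alpha}\ \max_j\ \omega_j\,\frac{|w^Ty^j-\alpha|}{\|w\|}.$$

Still and Streng [17] treat the unweighted problem by normalizing the numerator. With weights, this gives the following instance of (CMP):

$$(\mathrm P_\omega)\qquad \min\,-w^Tw\quad\text{subject to } \pm\omega_j(w^Ty^j-\alpha)\le1\ \text{ for all } j.$$

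The minimum in (CMP) is attained at a vertex, and the cutting plane method in [17] accordingly pivots from vertex to vertex. But $P$ can have $m(m-3)/2$ vertices. We show that the effort needed for an exact solution is polynomially smaller than this number. The reason is that a simple 4-polytope with nearly $m^2$ vertices looks, around almost every vertex, like a product of two polygons.

Sections 2 and 3 study such product-like neighbourhoods. Section 4 contains the main combinatorial estimate. In Section 5 we derive the structure theorem and the bound on degenerate vertices. The algorithm is given in Section 6 and applications in Section 7.

All vertices of $P$ can be listed in $O(m^2)$ time [3]. To our knowledge, no smaller exponent was known for (CMP), for (WCHOP) (cf. [10]), or for the largest empty ball in $\mathbb R^3$. For equal weights, $(\mathrm P_\omega)$ reduces to an overlay of two planar maps, and subquadratic methods exist [1]. For general methods of concave minimization we refer to [9].

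On the combinatorial side, Erickson conjectured that a 4-polytope or a polyhedral 3-sphere with $m$ vertices cannot have $\Omega(m^2)$ facets that are not simplices. Ziegler asked whether a simplicial 4-polytope can have $\Omega(m^2)$ edges of degree three (see [6, 15] for these questions). Nevo, Santos and Wilson [15] refuted the conjecture for spheres and constructed polytopes with $\Omega(m^{3/2})$ such facets or edges. Theorems 2 and 3 settle both questions for polytopes. Theorem 1 is, dually, the polytope case of Kalai's problem on almost disjoint triangles [11].

## 2. Windows in a Simple Polytope

We identify a facet with an affine function that vanishes on it and is non-negative on the polytope, and we name a face by the facets containing it. The notation $\tilde O$ hides powers of $\log m$.

We often use the following facts [7, 14]. A polyhedron given by $n$ inequalities has $O(n^2)$ faces in dimension four and $O(n)$ faces in dimension at most three. A 4-polytope with $n$ facets can be triangulated by $O(n^2)$ simplices without new vertices.

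Let $Q$ be a simple 4-polytope. A vertex $(a,a',c,c')$ lies on six 2-faces. Two of them, such as $(a,a')$ and $(c,c')$, are *opposite* if they lie in no common facet. An *$R$-window* at a vertex $v$ consists of distinct facets $a_{-R},\dots,a_{R+1},c_{-R},\dots,c_{R+1}$ such that

$$v_{xy}=(a_x,a_{x+1},c_y,c_{y+1}),\qquad |x|,|y|\le R,$$

are vertices of $Q$ and $v_{00}=v$. *Row* $x$ of the window runs along the polygon $(a_x,a_{x+1})$, and *column* $y$ runs along $(c_y,c_{y+1})$. For $-R<x,y\le R$ the faces $(a_x,c_y)$ are quadrilaterals.

**EXAMPLE 1.** In the product of two regular $m/2$-gons centred at the origin, every vertex has an $R$-window whenever $2R+2\le m/2$. All $m^2/4$ vertices are strict local minimizers of $-\|z\|^2$.

**LEMMA 1.** *Let $R\ge1$, and let $\mathcal F$ be a set of 2-faces of $Q$ such that all but $e$ vertices lie on at least two members of $\mathcal F$. Then there is a set $X$ of $O(e+R|\mathcal F|)$ vertices with the following properties.*

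*i. Every vertex outside $X$ lies on exactly two members of $\mathcal F$. These are opposite and have more than $2R+2$ edges. The other four 2-faces at the vertex are quadrilaterals.*

*ii. All but $O(R^2|X|)$ vertices have an $R$-window which avoids $X$ and whose rows and columns run along members of $\mathcal F$.*

We call a window as in ii *regular*. It is determined by its centre up to the symmetries of the square.

*Proof.* Let $n_h$ be the number of members of $\mathcal F$ in the facet $h$, so that $\sum n_h=2|\mathcal F|$. By planarity, at most $3n_h$ edges are shared by two of them. Hence the set $X_0$ of vertices which do not lie on exactly two, opposite, members of $\mathcal F$ has size $O(e+|\mathcal F|)$.

Consider a 2-face $F=(a,c)\notin\mathcal F$, and let $d(F)$ be the number of members of $\mathcal F$ adjacent to $F$ within the facet $a$. Each vertex of $F$ outside $X_0$ lies on exactly one of the corresponding edges. So $F$ has at most $2d(F)$ vertices outside $X_0$, with equality if it avoids $X_0$.

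A planar bipartite graph has at most twice as many edges as vertices. Therefore the sum of $d(F)$ over the faces with $d(F)\ge3$ is at most $6\sum n_h$. If $d(F)\le2$ and $F$ is not a quadrilateral, then $F$ meets $X_0$, and there are at most $6|X_0|$ such faces. Now add to $X_0$ the vertices of all non-quadrilateral faces outside $\mathcal F$, and the vertices of all members of $\mathcal F$ with at most $2R+2$ edges. This defines $X$ and proves i.

For ii we grow a window around $v\notin X$. Suppose a regular $s$-window with $s<R$ has been found. The edge at $v_{sy}$ which leaves $a_s$ ends on a facet $a'$. Since $(a_{s+1},c_{y+1})$ is a quadrilateral, $a'$ is the same for $y$ and $y+1$. Put $a_{s+2}=a'$, and treat the other three sides likewise. The quadrilaterals at the old corners supply the new corners. The $a_x$ are distinct, because they define consecutive edges of a polygon with more than $2R+2$ edges. The same holds for the $c_y$.

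The enlarged window is regular unless it contains a vertex $u\in X$. In that case $v$ is reached from $u$ by at most $R$ steps along a 2-face, followed by at most $R$ steps along the opposite 2-face. This leaves $O(R^2)$ possibilities for each $u$. $\square$

## 3. Affine Functions on a Window

We show that in a typical window the negative set of an affine function cannot be a narrow diagonal band.

Affine functions on $\mathbb R^4$ are regarded as linear functions on $\mathbb R^5$, and $[\,\cdot\,]$ denotes a determinant. For linear functions $g,g'$ on an oriented three-dimensional space, the vector $g\times g'$ is defined by $f(g\times g')=[g,g',f]$. A sequence $g_1,\dots,g_n$ is *convex* if $[g_p,g_q,g_r]>0$ for all $p<q<r$. The members of a convex sequence, and of each subsequence of length at least three, are in cyclic order the sides of a cone over a convex polygon.

**LEMMA 2.**

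*i. If $[g_p,g_{p+1},g_l]>0$ for all $p<n$ and $l\ne p,p+1$, then the sequence is convex.*

*ii. Let the sequence be convex and let $f$ be linear. Call an index interval mixed if both $f(g_p\times g_q)>0$ and $f(g_p\times g_q)\le0$ occur for pairs $p<q$ in it. Then only $O(\ell)$ intervals of length $\ell$ are mixed.*

*iii. Let the sequence be convex and $p<q\le x<r<s$. Then $g_x\times g_{x+1}$ is a non-negative combination of $g_p\times g_q$, $g_q\times g_r$ and $g_r\times g_s$.*

*Proof.* i. We may assume $n\ge4$. All $g_l$ are positive at $\sum_p g_p\times g_{p+1}$, so they can be scaled to points of an affine plane. The assumption says that consecutive points span directed edges of their convex hull.

ii. Four disjoint mixed intervals would give four vertices of a convex polygon at which $f$ is alternately positive and non-positive. This is impossible, since the two diagonals cross. So some three intervals meet all mixed ones.

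iii. The triangle spanned by the three vectors is bounded by $g_q$, $g_r$ and the chord from $g_p\times g_q$ to $g_r\times g_s$. The functions $g_q,g_r$ are non-negative at $g_x\times g_{x+1}$. By the cyclic order, both this vector and $g_q\times g_r$ lie on the side of the chord opposite to $g_s\times g_p$. $\square$

For a window, $\mathbb R^5$ can be oriented so that

$$[a_x,a_{x+1},c_y,c_{y+1},h]>0\quad\text{for all other facets } h \text{ of the window.}\tag{1}$$

Indeed, the determinant equals $h(v_{xy})$ times a non-zero factor independent of $h$. The identity $[a_x,a_{x+1},c_y,c_{y+1},a_{x+2}]=[a_{x+1},a_{x+2},c_y,c_{y+1},a_x]$ and its analogue in $y$ show that neighbouring factors have the same sign.

Call the window *row-convex* if

$$D_{pqr}(s,t):=[a_p,a_q,a_r,c_s,c_t]>0\qquad\text{for all } p<q<r,\ s<t .$$

We regard $D_{pqr}$ as a function of the pair $(s,t)$, indexed by the unordered triple $\{p,q,r\}$. *Column-convex* is defined by exchanging $a$ and $c$, and *convex* means both.

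Put $\eta=10^{-5}$, and write $f\sim g$ if $f/g$ varies by a factor of at most $1+\eta$. A convex window is *row-thin* if, for every pair $p<q$, any four further indices include two, $l$ and $l'$, with $D_{pql}\sim D_{pql'}$. It is *thin* if it is both row-thin and column-thin. Convexity and thinness are invariant under the symmetries of the square.

**LEMMA 3.** *Consider an $N$-window and the $\ell$-windows at its vertices $v_{0y}$, $|y|\le N-\ell$.*

*i. All but $O(\ell^3)$ of them are row-convex.*

*ii. If the $N$-window is convex, all but $O(\ell^7)$ of them are row-thin.*

*Proof.* i. By (1) and Lemma 2 i, the $c_y$ form a convex sequence on each space $a_x=a_{x+1}=0$. Apply Lemma 2 ii there to $f=a_l$, for the $O(\ell^2)$ relevant pairs $(x,l)$. This excludes $O(\ell^3)$ positions $y$. At any other position, (1) gives $[a_x,a_{x+1},c_s,c_t,a_l]>0$ for all $s<t$ in the $\ell$-window. Lemma 2 i, applied on the space $c_s=c_t=0$, yields row-convexity.

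ii. Fix $p<q$ and four further indices. On the space $a_p=a_q=0$ the $c_y$ form a convex sequence, and $a_l(c_s\times c_t)=\pm D_{pql}(s,t)$ with a sign independent of $(s,t)$. The four functions $a_l$ are linearly dependent on this space. Hence $\sum_l\pm\mu_lD_{pql}=0$ with $\mu_l\ge0$, not all zero. Apply Lemma 2 ii to the linear functions corresponding to

$$\mu_lD_{pql}-(1+\eta)^i\mu_{l'}D_{pql'},\qquad -1\le i\le 2/\eta .$$

Over all choices of indices this excludes $O(\ell^7)$ positions.

At any other position, fix one pair $(s,t)$. The quotient of the two largest terms $\mu_lD_{pql}(s,t)$ lies in $[1,3]$. Since the interval is not mixed, this quotient stays between the same two consecutive powers of $1+\eta$ for all pairs of the window. $\square$

Given indices $t_1<\dots<t_K$ of a window, *box* $(i,j)$ is the set of vertices $v_{xy}$ with $t_i\le x<t_{i+1}$ and $t_j\le y<t_{j+1}$.

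**LEMMA 4.** *There is an absolute constant $K$ with the following property. For a thin window and indices $t_1<\dots<t_K$, no affine function $b$ is both non-negative at some vertex of every box and negative at some vertex of every box $(i,i)$.*

*Proof.* Suppose $b$ is such a function. The assumptions are inherited by subsequences of the $t_i$. Define $V(pq,st)\in\mathbb R^5$ by $f(V(pq,st))=[a_p,a_q,c_s,c_t,f]$. Colour each quadruple $p<q<r<s$ of the given indices by recording

- which of $D_{pqr}\sim D_{pqs}$, $\ D_{pqs}\sim D_{prs}$, $\ D_{prs}\sim D_{qrs}$ hold, and the same with $a$ and $c$ exchanged;
- at which of $V(pq,rs)$, $V(rs,pq)$, $V(pq,pq)$, $V(pq,qr)$, $V(qr,pq)$ the function $b$ is negative.

For large $K$, Ramsey's theorem gives 13 indices all of whose quadruples have the same colour. Rename them $1,\dots,13$. Apply thinness to a pair and four indices to its right, between its members, or to its left. This shows that all six relations $\sim$ hold.

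For $1\le i,j\le10$, let $V_{ij}$ be the vector $V$ of the pairs $(i,i+1)$ and $(j,j+1)$. For $i\ge2$, respectively $j\ge2$, put

$$D_i(j')=[a_{i-1},a_i,a_{i+1},c_{j'},c_{j'+1}],\qquad E_j(i')=[a_{i'},a_{i'+1},c_{j-1},c_j,c_{j+1}].$$

Then, for $i,j\ge2$,

$$\sum_{i'\in\{i-1,i\}}\ \sum_{j'\in\{j-1,j\}}(-1)^{i'+j'}\frac{V_{i'j'}}{D_i(j')E_j(i')}=0,\tag{2}$$

since the left side is annihilated by $a_{i-1},a_i,a_{i+1},c_{j-1},c_j,c_{j+1}$. (This is the discrete Laplace equation of a net of planar quadrilaterals, cf. [2].)

The three relations above show that $D_i/D_{i+1}$ and $E_j/E_{j+1}$ vary by a factor of at most $(1+\eta)^3$. Put $u_{ij}=b(V_{ij})/(D_2(j)E_2(i))$. By (2), the alternating sum over any $2\times2$ block of adjacent entries of $u$ vanishes after its terms are multiplied by suitable factors in

$$[1,(1+\eta)^{48}]\subset[1,\,1+5\cdot10^{-4}].\tag{3}$$

By two applications of Lemma 2 iii, each vertex of a box $(i,j)$ with $2\le i,j\le9$ is a non-negative combination of the nine $V_{i'j'}$ with $|i'-i|,|j'-j|\le1$. The boxes $(2,6)$ and $(6,2)$, together with the constant colour, now give $u_{ij}\ge0$ whenever $|i-j|\ge2$. The box $(2,2)$ then gives a $d\in\{-1,0,1\}$ with $u_{i,i+d}<0$ for all $2\le i\le9$.

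Put $z_{ij}=u_{i,j+d}$ for $2\le i,j\le9$, and $M=\max|z_{ij}|>0$. Summing over at most 49 blocks and using (3), we get

$$|z_{ij}+z_{i'j'}-z_{ij'}-z_{i'j}|\le M/10\quad\text{for all } i,i',j,j'.\tag{4}$$

If $|i-j|\ge3$, the numbers $z_{ij},z_{ji},-z_{ii},-z_{jj}$ are non-negative, so by (4) each is at most $M/10$. This covers all diagonal entries. If $|i-j|\le2$, choose $t$ at distance at least 3 from both $i$ and $j$. Then $|z_{ij}|\le|z_{it}|+|z_{tj}|+|z_{tt}|+M/10$. Hence $M\le 4M/10$, a contradiction. $\square$

## 4. Edges Without a Common Two-Face

**THEOREM 1.** *There is an absolute constant $\gamma>0$ with the following property. Let $\mathcal T$ be a set of edges of a simple 4-polytope $P$ with $m$ facets, no two of which lie on a common 2-face. Then $|\mathcal T|=O(m^{2-\gamma})$.*

We use two known results.

*Net theorem* [8]. A finite set $L$ of hyperplanes in a fixed dimension has a subset of size $O(\lambda\log\lambda)$ such that every simplex not crossed by the subset is crossed by at most $|L|/\lambda$ members of $L$. A random subset has this property with probability at least $1/2$. The analogous statement holds for the inequalities violated by a point.

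*Partition theorem* ([12], applied to the vertices of the polar of $P$). For $2\le r\le m/2$, the facets can be divided into groups of size between $m/r$ and $4m/r$ such that, for each point $z$, only $O(r^{3/4})$ groups contain facets $h,h'$ with $h(z)\le0<h'(z)$.

*Proof of Theorem 1.* After a small perturbation, any five facets are linearly independent. With $K$ from Lemma 4, put $n=8K$ and

$$\lambda=\lceil m^\gamma\rceil,\quad \ell_1=\lambda^{22},\quad \ell_{k+1}=\ell_k^3,\quad \ell=\ell_{n+1},\quad N=\ell^{25},\quad T=N^4,\quad r=T^5 .$$

Thus $T=\lambda^D$ with an absolute integer $D$. Put $j_0=5D+1$, $J=j_0+4D^2+D$ and $\gamma=1/(4J)$.

Suppose that $m$ is large and $|\mathcal T|\ge m^2/\lambda$. Write each $\tau\in\mathcal T$ as an ordered triple $(a,b,c)$ of facets, and let $z_\tau$ be its midpoint. Any two of the three facets determine $\tau$. Apply the partition theorem, and let $G(h)$ be the group of $h$.

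*Step 1: nested cells.* We construct simplices, called cells, on levels $0,\dots,J$. The *list* $L(\sigma)$ of a cell consists of the facets whose hyperplanes meet $\sigma$. Level 0 is one generic simplex containing $P$ in its interior.

Given a cell $\sigma$, take a net of $L(\sigma)$ and triangulate the part of $\sigma$ on which the members of the net are non-negative. Discard each $\tau$ for which $z_\tau$ lies on the boundary of a new simplex. Shrink the new simplices slightly into general position, retaining the points $z_\tau$ inside them, and keep those which contain such a point.

The cells of level $j$ are disjoint, each has $\tilde O(\lambda^2)$ children, and their lists have size at most $k_j=m/\lambda^j$. In particular,

$$\sum_{\sigma\text{ of level }j}k_j^2=\tilde O(m^2).\tag{5}$$

A hyperplane section of $P$ has $O(m)$ faces, so it contains $O(m)$ points $z_\tau$. Hence only $\tilde O(\lambda^{2J}m)$ triples have been discarded. For any other triple, let $\sigma_j(\tau)$ be its cell of level $j$, and put

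$$\xi_j=|G(a)\cap L(\sigma_j(\tau))|/k_j,\qquad \zeta_j=|G(c)\cap L(\sigma_j(\tau))|/k_j .$$

For a cell $\sigma$ and a group $G$ with $|G\cap L(\sigma)|\ge T$, let $p=p(\sigma,G)\le1$ be the power of 2 with $T\le p|G\cap L(\sigma)|<2T$. Sample each member of $G$ independently with probability $p$. Call $(\sigma,G)$ *crowded* if the polyhedron defined by the sample has, in expectation, more than $T$ vertices inside $\sigma$.

*Step 2: discarding atypical triples.* We discard $\tau$ if one of the following holds for some levels.

(a) Two of $a,b,c$ lie in the same group.

(b) One of the pairs $\{a,b\}$, $\{b,c\}$ is contained in more than $\lambda^2$ lists of one level.

(c) $\xi_j<1/(r\lambda^2)$, or $\xi_{j'}<\xi_j/\lambda^2$ with $j'>j$, or the same for $\zeta$.

(d) Fewer than $\xi_jk_j/\lambda^2$ triples $(a',b,c')$ with $a'\in G(a)$ have their midpoint in $\sigma_j(\tau)$.

(e) $j\ge j_0$, and $(\sigma_j(\tau),G(a))$ or $(\sigma_j(\tau),G(c))$ is crowded.

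Each rule removes $\tilde O(m^2/\lambda^2)$ triples. For (a) there are only $O(m^2/r)$ relevant pairs, and for (b) we use (5). For (c), a cell $\sigma$ of level $j'$ holds at most $|G\cap L(\sigma)|k_{j'}$ triples with $a\in G$, and the offending groups together have at most $k_{j'}/\lambda^2$ members in $L(\sigma)$. For (d), summation over $b$ and $G$ gives at most $k_j^2/\lambda^2$ triples per cell.

For (e), note that $h\in L(\sigma)$ if and only if $h\le0$ at some vertex of $\sigma$. Since $k_j<m/r$, no list contains a whole group, so each list meets $O(r^{3/4})$ groups. Hence there are $\tilde O(\lambda^{2j}r^{3/4})$ crowded pairs on level $j$.

For fixed $G$ and $p$, the sampled polyhedron has $O(p^2|G|^2)$ vertices in expectation. So $O(p^2|G|^2/T)$ cells with this value of $p$ are crowded, and each has $|G\cap L(\sigma)|<2T/p$. Summing over $p$ and $G$ gives $\sum|G\cap L(\sigma)|^2=\tilde O(Tm^2/r)$ for the crowded pairs. By the Cauchy–Schwarz inequality, they hold at most

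$$2k_j\sum|G\cap L(\sigma)|=\tilde O\big(m^2T^{1/2}r^{-1/8}\big)=\tilde O(m^2T^{-1/8})$$

triples. Thus at least $m^2/(2\lambda)$ triples remain.

Call level $j$ *stable* for a remaining triple if $\xi_{j+d}\le\lambda^5\xi_j$ and $\zeta_{j+d}\le\lambda^5\zeta_j$ for $1\le d\le D$. If $j$ is not stable, then by (c) some $d\le D$ gives $\xi_{j+d}\zeta_{j+d}\ge\lambda^3\xi_j\zeta_j$. This product always lies in $[(r\lambda^2)^{-2},1]$. Starting from $j_0$, we therefore reach a stable level $j\le J-D$ after at most $4D$ such steps.

Fix a level $j$ that is stable for at least $m^2/(2\lambda J)$ triples. By (5) there are a cell $\sigma$ of this level and groups $G\ne G'$ with the following property. With $A=G\cap L(\sigma)$ and $C=G'\cap L(\sigma)$, at least $|A||C|/\lambda^2$ of these triples have $z_\tau\in\sigma$, $a\in A$ and $c\in C$. Call them *good*.

*Step 3: a sampled polytope.* Sample $A$ and $C$ independently, with probabilities $p(\sigma,G)$ and $p(\sigma,G')$. Let $Q_A$ and $Q_C$ be the parts of $\sigma$ on which the respective samples are non-negative, and put $Q=Q_A\cap Q_C$. A good triple is *marked* if its $a$ and $c$ are sampled.

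By Chernoff's inequality, stability and (d), the following hold except with probability $e^{-\Omega(\lambda)}$.

- (S1) Both samples have at most $4T$ members.
- (S2) For good $\tau$ and $1\le d\le D$, the list of $\sigma_{j+d}(\tau)$ has at most $\lambda^{6-d}T$ sampled members.
- (S3) For good $\tau$, at least $T/(2\lambda^2)$ triples $(a',b,c')$ have their midpoint in $\sigma$ and have $a'$ sampled.

The number of marked triples has expectation at least $T^2/\lambda^2$, and under (S1) it is at most $16T^2$. So it is at least $T^2/(2\lambda^2)$ with probability $\Omega(\lambda^{-2})$. By (e), except with probability $2\lambda^{-3}$, both $Q_A$ and $Q_C$ have at most $\lambda^3T$ vertices inside $\sigma$. Fix an outcome with all these properties.

Each of the three polytopes has $O(T)$ vertices on the boundary of $\sigma$. Hence the simple polytopes $Q_A,Q_C$ have $O(\lambda^3T)$ faces. Let $\mathcal F$ consist of the 2-faces of $Q$ defined by two members of $A$ or by two members of $C$. Then $|\mathcal F|=O(\lambda^3T)$, and every vertex of $Q$ inside $\sigma$ lies on at least two members of $\mathcal F$. By Lemma 1, all but $O(N^3\lambda^3T)=O(T^2/\lambda^3)$ of the $O(T^2)$ vertices of $Q$ have a regular $N$-window.

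For a marked triple $(a,b,c)$, the 2-face $(a,c)$ of $Q$ contains $z_\tau$, where $b=0$. By (a) and general position, $b$ vanishes at no vertex of $Q$. So $b$ is negative at some vertex of this face, and we mark one such vertex. This gives at least $T^2/(12\lambda^2)$ marked vertices. For each of them we fix one triple that marked it.

*Step 4: a typical marked vertex.* For $k\le n$, define $d_k$ by $\lambda^{d_k}=T/(\lambda^{10}\ell_k^2)$. Let $M_0$ be the set of marked vertices, with triple $\tau$, such that

- the vertex has a regular $N$-window and its $\ell$-window is thin;
- for each $k\le n$, all vertices of its $\ell_k$-window lie inside $\sigma_{j+d_k}(\tau)$.

We show that only $O(T^2/\lambda^3)$ marked vertices fail these conditions.

Cut the boundary of each member of $\mathcal F$ with more than $2N$ edges into as few arcs as possible, each of at most $N/2$ vertices. Apply Lemma 3 i to each arc that contains the centre of a regular $N$-window. Since $\mathcal F$ carries both rows and columns, all but $O(T^2\ell^{24}/N)$ centres have a convex $\ell^8$-window. In the same way, Lemma 3 ii with arcs of at most $\ell^8/2$ vertices shows that all but $O(T^2/\ell)$ of these have a thin $\ell$-window.

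For the second condition, the quadrilaterals of the $\ell_k$-window form a connected set containing $z_\tau$. If the condition fails, one of them meets the boundary of the cell. There are $\tilde O(\lambda^{2d_k})$ relevant cells. By (S2) and the linear face bound in dimension three, the boundary of each meets $O(\lambda^{6-d_k}T)$ two-faces of $Q$. A quadrilateral belongs to $O(\ell_k^2)$ regular $\ell_k$-windows. So there are $\tilde O(\lambda^{6+d_k}T\ell_k^2)=\tilde O(T^2/\lambda^4)$ failures.

Next, for $i=0,1$, let $M_{i+1}$ consist of the $v\in M_i$ with the following property. In each of the four directions along its row and column, and for each $k\le n+1$, at least $\ell_k/\lambda^3$ of the next $\ell_k$ vertices belong to $M_i$.

Cut the same polygons into arcs of at most $\ell_k$ vertices. For a given direction, only the last $\ell_k/\lambda^3$ members of $M_i$ in an arc can fail. Hence $|M_i\setminus M_{i+1}|=O(T^2/\lambda^3)$. Consequently $M_2\neq\emptyset$. Fix $v_{00}\in M_2$, with triple $(a,b,c)$. We may assume that $a$ vanishes on row 0 of its window and $c$ on column 0.

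*Step 5: the contradiction.* The vertices of $Q$ with $b<0$ induce a connected graph. By (S3) they meet at least $T/(2\lambda^2)$ facets, which is more than the $\ell$-window has. So there is a lattice path of vertices with $b<0$ from $v_{00}$ to the border of that window.

We claim that, for each $k\le n$, this path contains a vertex $v_{xy}$ with

$$\ell_k<|x|,|y|\le\ell_{k+1}.\tag{6}$$

Suppose not. Stop the path when it first reaches $\max(|x|,|y|)=\ell_{k+1}$, and consider its part after the last visit to $\max(|x|,|y|)\le\ell_k$. This part stays in one arm of a cross. By symmetry, assume that for every $y\in(\ell_k,\ell_{k+1}]$ there is an $x$ with $|x|\le\ell_k$ and $b(v_{xy})<0$.

For at least $\ell_{k+1}/(2\lambda^3)$ of these $y$ we have $v_{0y}\in M_0$. The corresponding cell of level $j+d_k$ contains $v_{0y}$, where $a=0$. It also contains $v_{xy}$, where $b<0$, and a point of $P$, where $b\ge0$. So its list contains $a$ and $b$.

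This list also contains the sampled facet $c_y$. By (S2), one cell therefore arises from at most $\lambda^{16}\ell_k^2$ values of $y$. Thus $\{a,b\}$ lies in at least $\ell_k/(2\lambda^{19})>\lambda^2$ lists of one level. This contradicts (b) and proves the claim.

Among the vertices (6) for $k=2,4,\dots,8K$, some $K$ lie in one quadrant, say the positive one. Let $t_1<\dots<t_K$ be the corresponding numbers $\ell_k$. Then $b$ is negative somewhere in every box $(i,i)$.

Finally, let $t_i=\ell_k$ and $t_{i'}=\ell_{k'}$ with $i,i'<K$. Since $v_{00}\in M_2$, there is a $v_{0y}\in M_1$ with $\ell_{k'}<y\le\ell_{k'+1}$, and then a $v_{xy}\in M_0$ with $\ell_k<x\le\ell_{k+1}$. One of the four quadrilaterals at the marked vertex $v_{xy}$ contains a point of $P$. So $b\ge0$ at one of its vertices, and these all lie in box $(i,i')$. This contradicts Lemma 4. $\square$

## 5. Quadrilaterals and Degenerate Vertices

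**THEOREM 2.** *For a simple 4-polytope with $m$ facets, the following hold.*

*i. Some set $\mathcal F$ of $O(m^{2-\gamma})$ two-faces covers all edges.*

*ii. All but $O(m^{2-\gamma})$ two-faces are quadrilaterals.*

*iii. For every $R\ge1$, all but $O(R^3m^{2-\gamma})$ vertices have a regular $R$-window.*

*Proof.* Take a maximal set $\mathcal T$ as in Theorem 1, and let $\mathcal F$ consist of the $3|\mathcal T|$ two-faces containing its members. Maximality gives i.

A 2-face contains only two of the four edges at a vertex, so every vertex lies on at least two members of $\mathcal F$. Lemma 1 now gives iii. With $R=1$ it also gives ii, since a non-quadrilateral 2-face outside $\mathcal F$ has all its vertices in $X$. $\square$

Dually, all but $O(m^{2-\gamma})$ edges of a simplicial 4-polytope with $m$ vertices have degree four. This answers Ziegler's question in the negative.

Generic data produce no degenerate vertices (compare the analysis in [17, Section 3]). The next theorem limits their number for arbitrary data.

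**THEOREM 3.** *A 4-polytope with $m$ facets has $O(m^{2-\gamma/5})$ vertices lying on more than four facets. Equivalently, a 4-polytope with $m$ vertices has $O(m^{2-\gamma/5})$ facets that are not simplices.*

*Proof.* We prove the second form. Pulling the vertices in a given order yields a simplicial polytope whose boundary triangulates each facet $F$ [7, Section 5.2]. All vertices and edges of $F$ are used, and every tetrahedron in $F$ contains the first vertex of $F$.

If $F$ has $n_F$ vertices, its tetrahedra form a connected set of between $n_F-3$ and $2n_F$ vertices of the polar simple polytope. In particular, $O(m^2/n)$ facets have $n_F>n$.

Take two independent random orders, with polar polytopes $Q_1,Q_2$. Regard their 2-faces as pairs of original vertices, and let $\mathcal F$ be the union of the two covers from Theorem 2 i. Apply Lemma 1 with $R=2n$ to each $Q_i$, using those members of $\mathcal F$ that are 2-faces of $Q_i$.

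Call $F$ *exceptional* if one of its tetrahedra in $Q_1$ or $Q_2$ has no regular $R$-window, or if $\mathcal F$ contains a pair of vertices of $F$ that is not an edge of $F$. Such a pair lies in at most two facets. So there are always $O(n^3m^{2-\gamma})$ exceptional facets.

Let $5\le n_F\le n$. Choose two adjacent tetrahedra in the first triangulation of $F$, and let $p,p''$ be the vertices opposite their common triangle. Suppose that $F$ is not exceptional. Then each of its two triangulations lies in a single regular window.

In the first window, $p,p',p''$ are consecutive members of one of the two sequences, for some vertex $p'$ of $F$. So $pp'$ and $p'p''$ belong to $\mathcal F$. They are therefore edges of $F$, and they occur in the second triangulation. The only pairs of $\mathcal F$ within a vertex of a regular window are consecutive ones. Thus $p,p',p''$ are consecutive in the second window too, and no tetrahedron of the second triangulation of $F$ contains both $p$ and $p''$.

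It follows that $p$ is not the first vertex of $F$ in the second order. Hence $F$ is exceptional with probability at least $1/n$. The number of facets that are not simplices is thus $O(n^4m^{2-\gamma}+m^2/n)$. Take $n=\lceil m^{\gamma/5}\rceil$. $\square$

## 6. A Method for Solving (CMP)

We count arithmetic operations and comparisons on real numbers, and we allow random choices. We assume:

**C:** *$\varphi$ is concave on $\mathbb R^4$, and its graph is described by a fixed semialgebraic formula, whose real coefficients may be part of the input.*

**THEOREM 4.** *Let $P\subset\mathbb R^4$ be bounded with interior points, and let (C) hold. There is a randomized algorithm which always returns a global minimizer of (CMP) and uses $O(m^{2-\delta})$ operations in expectation. The constant $\delta>0$ depends only on the formula in (C).*

For the moment, assume that any five constraints are linearly independent. We need two standard applications of random sampling, going back to Clarkson [4] and to Yao and Yao [18] (see also [13]).

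**LEMMA 5.**

*i. Let $\rho=m^\beta$ with $\beta\in(0,1/3)$ fixed. After $\tilde O(m^2/\rho)$ expected preprocessing, the point where a ray starting in $P$ leaves $P$ can be found with $\tilde O(\rho^3)$ operations.*

*ii. For a fixed semialgebraic relation there is a $\kappa\in(0,1)$ such that the related pairs between two sets of size $O(R)$ can be listed in expected time $\tilde O(R^{2-\kappa})$, plus constant time per listed pair.*

*Proof.* i. Fix a simplex containing $P$ in its interior. For a list $L$ of constraints, choose a net of size $\tilde O(\rho)$ such that every point satisfying the net violates at most $|L|/(5\rho)$ members of $L$. Triangulate the part of the simplex that satisfies the net. For each of the $\tilde O(\rho^2)$ simplices, recurse on the at most $|L|/\rho$ constraints violated at its vertices. Stop at the first depth $i$ with $m/\rho^i\le\rho^3$.

The depth is bounded, and the construction by brute force costs $\tilde O(m^2/\rho)$. A query finds the exit point for the net, locates it in a simplex by brute force, and continues with the list of that simplex. It returns the earliest exit point found.

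ii. Replace monomials by new variables. The relation is then determined by the signs of $O(1)$ affine functions, depending on the first object, at a point of a fixed $\mathbb R^d$ depending on the second. Within a simplex containing all these points, triangulate the arrangement of a net into relatively open simplices, each crossed by $O(R/t)$ hyperplanes. For each simplex, list the objects that cross it and the other objects that are related to its points. Locating the points by brute force, we need $\tilde O(Rt^{O(d)}+R^2/t)$ operations besides the output. Let $t$ be a small power of $R$. $\square$

Part i provides pivot steps and feasibility tests. Part ii also finds a pair minimizing a semialgebraic function in expected time $\tilde O(R^{2-\kappa})$. Indeed, take the best of $R$ random pairs and list the better pairs, of which there are $O(R)$ in expectation.

The algorithm pivots through the graph of $P$, but it crosses whole rectangular tiles without visiting their interiors. A *basis* is a set of four constraints whose hyperplanes meet in a single point, feasible or not.

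**A: Tile algorithm for (CMP).**

*Start:* Put $k=m^{\gamma/10}$, $\rho=k^{1/4}$ and $R=\lceil k\log^2m\rceil$. Declare each constraint a *landmark*, independently with probability $1/k$. Find a bounding simplex and a vertex of $P$ by linear programming [16], and carry out the preprocessing of Lemma 5 i. Put the vertex in a queue.

*Step:* If the queue is empty, stop with the best candidate. Otherwise remove a vertex $v$ from it. If $v$ has already been recorded, do nothing. If not, record it and proceed as follows.

1. Go to 4 unless $v$ lies on no landmark, exactly two of its 2-faces have more than four edges, and these two are opposite.

2. Walk along these two polygons in both directions, up to the first edge defined by a landmark. Go to 4 if a walk exceeds $R$ steps. The edges met give sequences $a_0,\dots,a_{p+1}$ and $c_0,\dots,c_{q+1}$, of which only the end members are landmarks. The *tile* consists of the quadruples $(a_x,a_{x+1},c_y,c_{y+1})$ with $1\le x<p$ and $1\le y<q$.

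3. Test whether
   - (T1) each quadruple is a basis, at whose point $a_{x-1},a_{x+2},c_{y-1},c_{y+2}$ are positive;
   - (T2) the points on the border of the tile lie in $P$;
   - (T3) a computed minimizer of $\varphi$ over the points of the tile lies in $P$.

   If a test fails, go to 4. Otherwise *accept* the tile. Make the minimizer a candidate, record the border vertices, and enqueue their neighbours along all edges leading out of the tile. This ends the step.

4. Make $v$ a candidate and enqueue its four neighbours.

*Proof of Theorem 4.* We first prove correctness. Let $\mathcal V$ consist of the recorded vertices and all bases of accepted tiles. For every $B\in\mathcal V$ and $h\in B$, some member of $\mathcal V$ contains $B\setminus\{h\}$ and has $h>0$ at its point. Within a tile this follows from (T1). In all other cases the required neighbour was enqueued.

Maximize any linear function over the points of $\mathcal V$. At a maximizing basis, the function does not increase along any of the four extreme rays of the cone defined by that basis. This cone contains $P$. Hence $P\subset\operatorname{conv}\mathcal V$, and concavity gives $\min_P\varphi\ge\min_{\mathcal V}\varphi$. The right side is attained by a candidate, and all candidates are feasible. In particular, feasibility of the other interior points of a tile need not be checked.

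Next we count operations. In expectation, $O(m^2/k)$ vertices lie on a landmark, and each costs $\tilde O(\rho^3)$. Delete these vertices from the graph of $P$ and consider the remaining components. The border of an accepted tile lies in the component of the vertex that generated it.

Call a vertex *plain* if it has a regular $R$-window and each of the four walks along its row and column meets a landmark within the window. By Theorem 2 and the choice of $R$, the expected number of vertices that are not plain is $O(R^3m^{2-\gamma})$. The component of a plain vertex is exactly its tile, and so has $O(R^2)$ vertices.

Hence the components containing a non-plain vertex have $O(R^5m^{2-\gamma})$ vertices altogether, in expectation. Each of these vertices costs $\tilde O(R^2\rho^3)$.

In any other component, the first vertex processed passes all tests. No further vertex of that component is processed, since the component can be entered only through its recorded border. By Lemma 5 the expected cost is $\tilde O(R\rho^3+R^{2-\kappa})$. Here (T1) is a relation between the objects $(a_{x-1},\dots,a_{x+2})$ and $(c_{y-1},\dots,c_{y+2})$. A corner of such a component is two steps away from a vertex lying on two landmarks. So the expected number of these components is $O(m^2/k^2)$.

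The total expected cost is therefore

$$\tilde O\big(m^2/\rho+m^2\rho^3/k+m^2/k^{\kappa}+k^7\rho^3m^{2-\gamma}\big)=O(m^{2-\delta})$$

for some $\delta>0$.

It remains to remove the independence assumption. As in [5], replace $h_i(z)$ by

$$h_i(z)+\varepsilon(1+iz_1+i^2z_2+i^3z_3+i^4z_4).$$

By the Vandermonde determinant, any five of these functions are independent for all small $\varepsilon>0$. Every test in the algorithm, including those in Lemma 5, is a formula of bounded size in boundedly many data. By quantifier elimination it reduces to signs of polynomials of bounded degree in $\varepsilon$. So it can be decided for all sufficiently small $\varepsilon$ with constant overhead.

The algorithm then returns a basis that is optimal for all small $\varepsilon$. The perturbed polytopes converge to $P$, because $P$ is bounded and has interior points. The point of the returned basis is a bounded rational function of $\varepsilon$ near 0. By continuity of $\varphi$, its limit solves (CMP). $\square$

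## 7. Two Geometric Problems

**THEOREM 5.** *There is an absolute constant $\delta>0$ such that, for points $y^1,\dots,y^m\in\mathbb R^3$, each of the following problems can be solved exactly with $O(m^{2-\delta})$ operations in expectation.*

*i. (WCHOP), for non-coplanar points and arbitrary positive weights.*

*ii. The largest empty ball problem $\max_{x\in\Omega}\min_j\|x-y^j\|$, where $\Omega$ is a three-dimensional polytope given by $O(m)$ inequalities.*

*Proof.* i. The feasible set of $(\mathrm P_\omega)$ contains the origin in its interior. It is bounded because the points are not coplanar. So Theorem 4 applies.

ii. For sufficiently large $t_0$, minimize $t-\|x\|^2$ subject to

$$x\in\Omega,\qquad 2x^Ty^j-\|y^j\|^2\le t\le t_0,\quad j=1,\dots,m .$$

For fixed $x$, the least value is $-\min_j\|x-y^j\|^2$. Again Theorem 4 applies. $\square$

**REMARK 1.** Because Lemma 4 uses Ramsey's theorem, the constants $\gamma$ and $\delta$ obtained here are extremely small, and we make no claim of practical efficiency. The constructions in [15] show that the exponents in Theorem 2 ii and Theorem 3 cannot be lowered below $3/2$. We have not determined the best exponents, and our proofs do not cover higher dimensions.
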